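\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\mathbf d}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}

\title{Anisotropic Consensus-Based Optimization Beyond Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bonandin, Riedl and Veneruso proved that anisotropic consensus-based optimization (CBO) finds the global minimizer of an additively separable objective, with a weight parameter governed by the individual components. We remove the separability assumption. Our theorem covers weak interactions of any pattern and arbitrarily strong interactions on graphs of subexponential growth. It needs neither independent initial blocks nor the condition $2\lambda>\sigma^2$. The weight parameter, the time step and the number of iterations are all independent of the ambient dimension $D$ and of the failure probability, which improves the known result in the separable case as well. The growth condition on the graph is sharp. We also show that, for coercive objectives in this class, the same update rule with weak noise and a wide initialization needs only $D^{\mathcal O(m)}$ evaluations, where $m$ is an effective intrinsic dimension. With such initializations and best-particle consensus, an exponent proportional to $m$ is necessary, and isotropic CBO needs exponentially many evaluations.
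\end{abstract}

{\small\noindent\textbf{Keywords:} global optimization, consensus-based optimization, anisotropic diffusion, partially separable functions, Laplace principle, computational complexity

\noindent\textbf{AMS subject classifications:} 65K10, 90C26, 90C56, 60K35}

\section{Introduction}

Global minimization of a black-box function $\CE:\R^D\to\R$ is exponentially expensive in $D$ unless the function has structure. The simplest useful structure is additive separability, where $\CE$ is a sum of functions of disjoint blocks of variables. This property is fragile. A nearest-neighbor coupling destroys it, and so does a small error in the choice of coordinates. We study what remains of the guarantees for anisotropic consensus-based optimization (CBO) \cite{PTTM,CJLZ} when the blocks interact.

Let $\mathcal I_1,\dots,\mathcal I_L$ be a partition of $\{1,\dots,D\}$ into blocks of sizes $d_\ell\le\bd$. We write $x_\ell$ for the $\ell$th block of $x$ and $|\cdot|$ for the maximum norm. Let $x^*$ minimize $\CE$ and put $F:=\CE-\CE(x^*)$. For $S\subset\{1,\dots,L\}$, the point $x^S$ agrees with $x$ on the blocks in $S$ and with $x^*$ on the others.

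\begin{assumption}[growth and interaction]\label{a:main}
The function $\CE$ is continuous. There are nondecreasing functions $\psi_\ell:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, and a symmetric matrix $J\in[0,\infty)^{L\times L}$ such that, with $\Psi_\ell(x):=\psi_\ell(|x_\ell-x^*_\ell|)$, for all $x$ and $S$,
\begin{align}
F(x)&\ge\sum_{\ell}\Psi_\ell(x),\label{G}\\
\big|F(x)-F(x^S)-F(x^{S^c})\big|&\le\sum_{j\in S,\,j'\notin S}J_{jj'}\big(\Psi_j(x)+\Psi_{j'}(x)\big).\label{C}
\end{align}
\end{assumption}

Additive separability is the case $J=0$. The following number measures how many blocks effectively act together.

\begin{definition}[cluster size]\label{d:n}
A \emph{weight for block $\ell$} is a vector $w\in[0,1]^L$ with $w_\ell=1$ and
\begin{equation}\label{w}
\sum_{j'}J_{jj'}|w_j-w_{j'}|\le\tfrac14w_j\qquad\text{for all }j.
\end{equation}
The \emph{cluster size} $\bn$ is the least positive integer such that every block has a weight with $\sum_j\min\{2\bn w_j,1\}\le\bn$.
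\end{definition}

Such a weight satisfies $\sum_jw_j\le\bn$. The product $\bn\bd$ takes the place of the intrinsic dimension $\bd$ of \cite{BRV}.

The algorithm evolves $N$ particles with i.i.d.\ initial positions by
\begin{equation}\label{cbo}
X^i_{h+1}=X^i_h-\lambda\dt\,(X^i_h-p_h)+\sigma\sqrt{\dt}\;Z^i_h\odot(X^i_h-p_h).
\end{equation}
The $Z^i_h$ are independent standard Gaussian vectors and $\odot$ is the coordinatewise product. The consensus point is
\[
p_h:=x_\alpha\Big(\frac1N\sum_i\delta_{X^i_h}\Big),\qquad
x_\alpha(\varrho):=\frac{\int xe^{-\alpha\CE(x)}d\varrho(x)}{\int e^{-\alpha\CE(x)}d\varrho(x)}.
\]
For $\alpha=\infty$, $p_h$ is the position of a best particle. The output after $H$ steps is $\widehat x_H:=\frac1N\sum_iX^i_H$, and it costs $NH$ evaluations of $\CE$.

\subsection{Contributions and main result}

We begin with an informal statement. The rigorous versions are Theorems~\ref{t:main} and~\ref{t:poly}.

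\begin{theorem}\label{t:informal}
Let Assumptions~\ref{a:main}, \ref{a:reg} and \ref{a:init} hold, and let $\eps,\delta\in(0,1)$. Then
\[
\PP\big(|\widehat x_H-x^*|\le\eps\big)\ge1-\delta
\]
can be achieved in each of the following ways.
\begin{enumerate}
\item[(i)] Start from $\rho_0$, with any $\lambda,\sigma>0$ and any $\dt\le1/\lambda$. Take $H=\mathcal O(\log(2/\eps))$, any $\alpha\ge\alpha_0$, and $N\ge N_0/\delta$ with an explicit $N_0$. Both $H$ and $\alpha_0$ depend only on $\eps,\lambda,\sigma,\dt,\bn,\bd$ and blockwise constants. They do not depend on $D$, $L$ or $\delta$.
\item[(ii)] If $\CE$ is coercive with polynomial bounds, mix $\rho_0$ with a wide isotropic Gaussian, and take $\dt=1/\lambda$, a small $\sigma$ and $\alpha=\infty$. Then $(D/(\eps\delta))^{\mathcal O(\bn\bd)}$ evaluations suffice. Under a nondegeneracy condition, all large finite $\alpha$ work as well.
\end{enumerate}
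\end{theorem}

\begin{remark}[Scaling of $\alpha_0$]
Suppose that each block has at least quadratic and at most linear growth near $x^*$, and that initial balls of radius $r\le1$ have conditional mass at least $(cr)^{d_\ell}$. For fixed $\lambda,\sigma,\dt$, formula~\eqref{alpha0} with $r_j\asymp\eps^2/\bn$ gives
\[
\alpha_0=\mathcal O\big(\bn\bd\,\eps^{-2}\log^2(2\bn/\eps)\big).
\]
\end{remark}

The closest earlier result is the main theorem of Bonandin, Riedl and Veneruso \cite[Theorems~1.2 and~3.8, Corollary~3.9]{BRV}, which concerns the same scheme and the same error. The comparison is as follows.
\begin{itemize}
\item \emph{Hypotheses.} That theorem requires $J=0$, independent initial blocks and $2\lambda>\sigma^2$. Part~(i) drops all three and contains its setting (Example~\ref{e:sep}). The cluster size is bounded for all sufficiently weak couplings. This answers, for approximate separability in the sense of~\eqref{C}, the first question of Fiedler and Roith \cite[Section~5]{FR}.
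\item \emph{Hyperparameters.} In \cite{BRV} the success probability is $(1-\delta_1)^L-\delta_2$ with $\delta_1<1-2^{-1/L}<1/L$. Under quadratic growth, the threshold $\alpha_0$ there is at least proportional to $1/\delta_1$, so it grows at least linearly in $L$. The time step also shrinks with $D$. Part~(i) removes both dependencies.
\item \emph{Cost.} The particle number in \cite{BRV} involves a constant $C_{\mathrm{MFA}}$ from \cite{BRV2} that depends on $\rho_0$. It is treated as independent of $D$ in \cite[Remark~3.10]{BRV} and in \cite{FR}. Proposition~\ref{p:N} shows that this fails already for $\CE=\|\cdot\|_2^2$. Our $N_0$ is $e^{\mathcal O(D)}$, and no polynomial can replace it in part~(i). Part~(ii) obtains a polynomial cost in a different parameter range, still with $2\lambda>\sigma^2$.
\end{itemize}

\subsection{Organization}

Section~\ref{s:ass} discusses the assumptions. Section~\ref{s:main} states the results rigorously and proves part~(i) from a mean-field estimate. The remaining proofs are in Section~\ref{s:proofs}, and Section~\ref{s:concl} concludes.

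\subsection{Related work}

Our mean-field argument follows the plan of Fornasier, Klock and Riedl \cite{FKR,FKR2}, who combine a quantitative Laplace principle with a lower bound on the mass near $x^*$. The new step is to localize the Laplace principle without factorizing the Gibbs measure. It uses a replacement argument in the style of Peierls \cite{Pei}, averaged over the level sets of a weight.

Sparse and weak interactions are known to give dimension-free marginal estimates in sampling \cite{CCNW,CLT,LZ}. Those results rest on convexity or functional inequalities, which we do not assume. Time-discrete CBO and its variants are studied in \cite{BM,FHKM}, and best-particle consensus in \cite{BHW}. The benefit of heavy-tailed coordinatewise mutations on separable functions was observed for evolution strategies in \cite{HGAK}. The same effect drives part~(ii). The need for many particles in part~(i) is akin to weight collapse in particle filters \cite{BBL}.

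\subsection{Notation}

The $k$th coordinate of $x$ is $(x)_k$, the Euclidean norm is $\|x\|_2$, and $\one=(1,\dots,1)$. The set $\mathcal P_n$ consists of the probability measures with finite $n$th moment. We abbreviate
\[
a:=1-\lambda\dt,\qquad s:=\sigma\sqrt{\dt},\qquad T:=H\dt,\qquad\xi^i_h:=a\one+sZ^i_h.
\]
Then \eqref{cbo} reads $X^i_{h+1}=p_h+\xi^i_h\odot(X^i_h-p_h)$.

\section{Assumptions on the objective and the initial law}\label{s:ass}

\subsection{Interaction assumption}

\begin{lemma}\label{l:n}
Suppose that the row sums of $J$ are at most $A$, where $A>0$.
\begin{enumerate}
\item[(i)] Always $\bn\le L$. If $J=0$, then $\bn=1$.
\item[(ii)] If $A\le1/25$, then $\bn\le2$.
\item[(iii)] Let $J$ be supported on the edges of a graph whose spheres of radius $t$ have at most $\mathsf s_t$ vertices. If $\limsup_t\mathsf s_t^{1/t}\le1$, then $\bn$ is bounded in terms of $A$ and $(\mathsf s_t)_{t\ge0}$ only.
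\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $w=\one$, respectively the unit vector $w=e_\ell$.

(ii) Let $v:=\sum_{t\ge0}(5J)^te_\ell$ and $w:=v/v_\ell$. The entries of $v-e_\ell$ are nonnegative and sum to at most $1/4$. Hence $w\in[0,1]^L$ and $\sum_j\min\{4w_j,1\}\le2$. Since $Jw\le w/5$, the left side of~\eqref{w} is at most $Aw_j+w_j/5\le w_j/4$.

(iii) Let $\theta:=4A/(1+4A)$ and $w_j:=\theta^{\operatorname{dist}(\ell,j)}$. Neighbors satisfy $|w_j-w_{j'}|\le w_j/(4A)$, which gives~\eqref{w}. Moreover,
\[
\frac1n\sum_j\min\{2nw_j,1\}\le\sum_{t\ge0}\mathsf s_t\min\{2\theta^t,1/n\}.
\]
The right side tends to $0$ as $n\to\infty$ by dominated convergence.
\end{proof}

\subsection{Regularity assumptions}

\begin{assumption}\label{a:reg}
There are nondecreasing functions $\omega_\ell$ with $\omega_\ell(0)=\omega_\ell(0+)=0$ and a constant $\Lambda$ such that
\begin{align}
F(x)&\le\sum_\ell\omega_\ell(|x_\ell-x^*_\ell|)&&\text{for }|x-x^*|\le1,\label{U}\\
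|\CE(x)-\CE(y)|&\le\Lambda(1+|x-x^*|+|y-x^*|)\,|x-y|&&\text{for all }x,y.\label{Lip}
\end{align}
\end{assumption}

Varying a single block in \eqref{G} and \eqref{U} shows that $\psi_\ell\le\omega_\ell$ on $[0,1]$. The constant $\Lambda$ may depend on $D$. It does not enter $\alpha_0$ or $H$.

\begin{assumption}\label{a:init}
The law $\rho_0$ belongs to $\mathcal P_6$. There are $M\ge1$ and numbers $\mu_\ell(r)>0$ such that, for $X\sim\rho_0$, all $\ell$, all $r>0$ and all $k\in\mathcal I_\ell$, almost surely
\[
\PP\big(|X_\ell-x^*_\ell|\le r\mid X_j,\ j\ne\ell\big)\ge\mu_\ell(r),\qquad
\E\big[(X-x^*)_k^2\mid X_j,\ j\ne\ell\big]\le M^2.
\]
\end{assumption}

\begin{example}[separable objectives]\label{e:sep}
Let $\CE(x)=\sum_\ell\CE_\ell(x_\ell)$ and $\rho_0$ be as in \cite[Theorem~1.2]{BRV}. Then \eqref{C} holds with $J=0$. The inverse continuity assumption there gives~\eqref{G} with $\psi_\ell(t)=\min\{(\eta_\ell t)^{1/\nu_\ell},\CE_{\infty,\ell}\}$. Continuity gives~\eqref{U}, and condition W2 there gives~\eqref{Lip}. Assumption~\ref{a:init} holds because the blocks are independent and $x^*\in\operatorname{supp}\rho_0$.
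\end{example}

\begin{example}[nonseparable Rastrigin functions]\label{e:ras}
Let $\CE(x)=\sum_k\mathcal R((Ux)_k)$, where $\mathcal R(t)=t^2+c(1-\cos2\pi t)$ with $c\ge0$ and the singular values of $U$ lie in $[1/2,2]$. Use blocks of size one and put $K:=2+4\pi^2c$. Then \eqref{G} and~\eqref{U} hold with $\psi_\ell(t)=t^2/4$ and $\omega_\ell(t)=2Kt^2$. The difference in~\eqref{C} is a double integral of mixed second derivatives, so \eqref{C} holds with
\[
J_{jj'}=2K\sum_k|U_{kj}U_{kj'}|\quad(j\ne j'),\qquad J_{jj}=0.
\]
If $U$ has bounded bandwidth, then $\bn$ is bounded independently of $D$. If the absolute row and column sums of $U-I$ are at most $1/(150K)$, then $\bn\le2$, even when $U$ is dense. In both cases $\CE$ is in general not separable over any nontrivial partition, so its intrinsic dimension in the sense of \cite{BRV} is $D$.
\end{example}

\section{Discussion of the main result}\label{s:main}

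\paragraph{Mean-field perspective.}
We stay in discrete time and compare \eqref{cbo} with
\begin{equation}\label{mf}
\bar X_{h+1}=\bar p_h+\xi_h\odot(\bar X_h-\bar p_h),\qquad\bar p_h:=x_\alpha(\operatorname{Law}\bar X_h),\qquad\bar X_0\sim\rho_0.
\end{equation}

\paragraph{Proof strategy.}
For $J\ne0$ the dynamics~\eqref{mf} does not split into autonomous block dynamics. However, the points $\bar p_h$ are deterministic, so conditional bounds like those in Assumption~\ref{a:init} propagate in time. Proposition~\ref{p:laplace} turns these bounds into an estimate for each coordinate of $\bar p_h$. For the polynomial bound we use the weights differently. They show that every point other than $x^*$ can be improved by changing at most $\bn$ blocks.

\subsection{Global convergence in mean-field law}

Fix $\lambda,\sigma>0$, $0<\dt\le1/\lambda$, $\eps\in(0,1]$ and $H\ge1$ with $a^HM\le\eps/4$. Fix a weight $w^\ell$ for each block $\ell$, and radii $r_j\in(0,1]$ such that
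\begin{equation}\label{radii}
\sum_jw^\ell_j\,\omega_j(r_j)\le\tfrac15\psi_\ell(\eps/4)\qquad\text{for all }\ell.
\end{equation}
With $Z\sim\mathcal N(0,1)$, set
\[
b(r):=\PP\big(|sZ-\lambda\dt|\le r/(4H)\big)^H,\qquad q_j:=\mu_j(r_j/2)\,b(r_j)^{d_j},
\]
and define $\alpha_0:=\max_\ell\alpha_{0,\ell}$ by
\begin{equation}\label{alpha0}
\alpha_{0,\ell}:=\frac4{\psi_\ell(\eps/4)}\Big(\log\frac{4M}\eps+2\sigma^2T+\sum_jw^\ell_j\log\frac1{q_j}\Big).
\end{equation}

\begin{theorem}[Global convergence in mean-field law]\label{t:mf}
Let Assumptions~\ref{a:main}, \ref{a:reg} and \ref{a:init} hold and let $\alpha_0\le\alpha<\infty$. Then, for all $h\le H$,
\[
|\bar p_h-x^*|\le\eps/2,\qquad\E e^{-\alpha F(\bar X_h)}\ge z:=\prod_jq_je^{-\alpha\omega_j(r_j)}.
\]
Moreover, $|\E\bar X_H-x^*|\le3\eps/4$.
\end{theorem}

The proof is given in Section~\ref{s:mfproof}.

\begin{remark}
The weights of Definition~\ref{d:n} have total mass at most $\bn$. Hence, if $M,\psi_\ell,\omega_\ell,\mu_\ell$ are uniform, the radii and $\alpha_0$ can be chosen independently of $D$ and $L$. For $J=0$ and $w^\ell=e_\ell$, the number $\alpha_{0,\ell}$ involves only the landscape of block $\ell$, as in \cite{BRV}. By Lemma~\ref{l:mass}, $b(r)$ may be replaced by a constant that is uniform in $\dt$ for bounded $T$. Thus $\alpha_0$ can be kept bounded as $\dt\to0$.
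\end{remark}

\subsection{Global convergence of the numerical scheme}

Define
\begin{gather*}
\Gamma_i:=(1+|X^i_0-x^*|)\prod_{h<H}(2+|\xi^i_h|),\qquad\bar\Gamma:=(\E\Gamma_1^6)^{1/2},\\
C_1:=2(1+2\alpha\Lambda)\bar\Gamma,\qquad C_2:=4C_1/z.
\end{gather*}

\begin{theorem}[Global convergence in probability]\label{t:main}
Under the assumptions of Theorem~\ref{t:mf}, the scheme~\eqref{cbo} started from $\rho_0$ satisfies
\[
\PP\big(|\widehat x_H-x^*|>\eps\big)\le\frac{N_0}N,\qquad
N_0:=1+(H+1)(2D+1)\,\bar\Gamma\,C_2^{2H+2}\eps^{-2}.
\]
\end{theorem}

For fixed hyperparameters and uniform blockwise constants, $\log N_0=\mathcal O(D)$, provided that $\Lambda$ and the sixth moment of $\rho_0$ about $x^*$ are at most exponential in $D$.

\begin{proof}
Translate so that $x^*=0$. Let $\bar X^i$ be the i.i.d.\ copies of~\eqref{mf} with the same initial data and noise as $X^i$. Put $\eta_h:=\max_{j<h}|p_j-\bar p_j|$, with $\eta_0=0$.

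If $\eta_h\le1/2$, then $|p_j|,|\bar p_j|\le1$ for $j<h$. In step $j<h$, each of the quantities $1+|X^i_j|$, $1+|\bar X^i_j|$ and $\eta_h+|X^i_j-\bar X^i_j|$ then grows by a factor of at most $2+|\xi^i_j|$. Therefore
\[
1+|X^i_h|\le\Gamma_i,\qquad1+|\bar X^i_h|\le\Gamma_i,\qquad|X^i_h-\bar X^i_h|\le\Gamma_i\eta_h.
\]
The middle bound holds without any condition on $\eta_h$.

Let $f$ be one of the $2D+1$ functions $e^{-\alpha F(x)}$, $(x)_ke^{-\alpha F(x)}$ and $(x)_k$. Then $|f(\bar X^i_h)|\le\Gamma_i$. If $\eta_h\le1/2$, then \eqref{Lip} gives
\begin{equation}\label{stab}
|f(X^i_h)-f(\bar X^i_h)|\le(1+2\alpha\Lambda)\Gamma_i^3\eta_h.
\end{equation}
Put $\tau:=\eps C_2^{-H-1}$. By Chebyshev's inequality and a union bound, with probability at least $1-N_0/N$,
\[
\frac1N\sum_i\Gamma_i^3\le2\bar\Gamma
\quad\text{and}\quad
\Big|\frac1N\sum_if(\bar X^i_h)-\E f(\bar X_h)\Big|\le\tau
\quad\text{for all such $f$ and all }h\le H.
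\]

On this event we show by induction that $u_h:=\tau+C_1\eta_h\le C_2^h\tau$ for $h\le H$. This is clear for $h=0$. If it holds for $h$, then $\eta_h\le u_h\le\eps z/8$, and \eqref{stab} yields
\begin{equation}\label{emp}
\Big|\frac1N\sum_if(X^i_h)-\E f(\bar X_h)\Big|\le u_h.
\end{equation}
In particular, $\frac1N\sum_ie^{-\alpha F(X^i_h)}\ge z/2$. Since $|\bar p_h|\le1/2$, we get $|p_h-\bar p_h|\le3u_h/z$. Hence
\[
u_{h+1}\le\max\{u_h,\ \tau+3C_1u_h/z\}\le C_2u_h,
\]
which closes the induction. Finally, \eqref{emp} with $h=H$ and $f(x)=(x)_k$ gives $|\widehat x_H|\le3\eps/4+u_H\le\eps$.
\end{proof}

\subsection{Polynomial complexity}

Let $\psi:=\min_\ell\psi_\ell$ and $\rho_0\in\mathcal P_1$. Suppose that $F_0,R_0,\Lambda_0>0$ satisfy
\begin{equation}\label{coer}
\begin{gathered}
\rho_0(F\le F_0)\ge\tfrac12,\qquad\{F\le F_0\}\subset\{|x|\le R_0\},\qquad\textstyle\int|x|\,d\rho_0\le R_0,\\
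\CE\text{ is $\Lambda_0$-Lipschitz for $|\cdot|$ on }\{|x|\le R_0+1\}.
\end{gathered}
\end{equation}

\begin{theorem}[Computational complexity]\label{t:poly}
There is an absolute constant $P_0$ with the following property. Let Assumption~\ref{a:main} and \eqref{coer} hold, and let $\eps,\delta\in(0,1)$. Put $m:=\min\{D,\bn\bd\}$ and $g:=\frac18\psi\big(\psi(\eps/2)/\Lambda_0\big)$, and take an integer
\[
P\ge\max\{P_0,\ D,\ R_0,\ 2/\eps,\ 1/\delta,\ \Lambda_0/g,\ 1+F_0/g\}.
\]
Run \eqref{cbo} with any $\lambda>0$ and
\[
\dt=1/\lambda,\qquad\sigma^2=\lambda P^{-8},\qquad N=P^{7m},\qquad H=2P^4,
\]
starting from $\frac12\rho_0+\frac12\mathcal N(0,R^2I)$, where $R=R(P)$ is given by~\eqref{R}.
\begin{enumerate}
\item[(i)] For $\alpha=\infty$, we have $|\widehat x_H-x^*|<\eps$ with probability at least $1-\delta/2$.
\item[(ii)] Suppose that the level sets of $\CE$ are Lebesgue null and that $\rho_0$ is absolutely continuous or a Dirac mass. Then $|\widehat x_H-x^*|<\eps$ with probability at least $1-\delta$ for all sufficiently large finite $\alpha$.
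\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{s:polyproof}.

\begin{remark}[Computational complexity, discussion]
If $\psi(t)\ge ct^\beta$ on $[0,1]$ and $F_0,R_0,\Lambda_0$ are polynomial in $D$, then $P$ can be taken polynomial in $D/(\eps\delta)$. For a standard Gaussian $\rho_0$ this covers Example~\ref{e:ras}. It also covers the objectives of \cite{BRV} with uniform constants and quadratic growth at infinity. The algorithm uses neither the partition nor $J$.

The theorem counts evaluations in exact arithmetic and is not meant as a practical prescription. The exponents are not optimized, $\log R$ is of order $P^4\log P$, and the threshold for $\alpha$ in~(ii) is not explicit. The number of evaluations does not depend on $\alpha$.
\end{remark}

\subsection{Sharpness}\label{s:sharp}

The following three statements are proved in Section~\ref{s:sharpproof}. The first is a converse to Lemma~\ref{l:n}(iii).

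\begin{proposition}[Subexponential growth is necessary]\label{p:graph}
Consider a family of finite graphs of uniformly bounded degree. Let $\mathsf s_t$ be the largest size of a sphere of radius $t$ in the family, and suppose that $\limsup_t\mathsf s_t^{1/t}>1$. Then there are $A,\eta,c,\alpha_*>0$ such that, for every $t\ge1$, some graph in the family carries a quadratic objective with these properties:
\begin{itemize}
\item Assumptions~\ref{a:main} and~\ref{a:reg} hold with $\bd=1$, $\psi_\ell(u)=\eta u^2$ and $\omega_\ell(u)=2u^2$;
\item $J$ is supported on the edges and has row sums at most $A$;
\item for $\rho_0=\mathcal N(\one,I)$ and all $\alpha\ge\alpha_*$, we have $|x_\alpha(\rho_0)-x^*|\ge c\,\mathsf s_t^{1/4}/(1+2\alpha)$.
\end{itemize}
\end{proposition}

Thus, on a family of bounded degree, Theorem~\ref{t:mf} holds with a uniform $\alpha_0$ for every interaction strength if and only if the family has subexponential growth. The same applies to Theorem~\ref{t:main}, because for $\lambda\dt=H=1$ the output converges in probability to $x_\alpha(\rho_0)$ as $N\to\infty$. The proposition does not exclude that later iterations correct the error.

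\begin{proposition}[Many particles are necessary]\label{p:N}
Let $\CE=\|\cdot\|_2^2$ and let $\rho_0$ be uniform on $[-1,3]^D$. For all $\alpha,\lambda,\sigma>0$, $\dt\le1/\lambda$ and $n\ge2$,
\[
\PP\big(|\widehat x_H|\le\tfrac12\big)\le N\Big(\frac{12\sqrt n\,(1+\lambda T)\,e^{2n^2\sigma^2T}}{\sqrt D}\Big)^n.
\]
\end{proposition}

For bounded $T$, as in Theorem~\ref{t:main}, $N$ must therefore grow faster than every power of $D$.

The proposition also applies to \cite[Corollary~3.9]{BRV}. Take there $\vartheta=\eps_{\mathrm{total}}=1/2$, $\delta_1=1/(2D)$, $\delta_2=1/4$, a fixed $\sigma^2\le\lambda/(32n^2)$ and a small time step. For large $D$, that corollary gives success probability at least $1/4$ with $T\le(2/\lambda)\log D$. This forces $N\ge D^{n/4}$ for large $D$. So $C_{\mathrm{MFA}}$ is unbounded in $D$, although $\bd=1$.

\begin{proposition}[The exponent and the role of anisotropy]\label{p:iso}
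Let $\bd<D$ and consider the separable objective
\[
\CE(x)=\|x\|_2^2-2\bd\prod_{k\le\bd}\big(1-2|(x)_k-1|\big)_+.
\]
Let $\alpha=\infty$ and start from $\frac12\delta_0+\frac12\nu$, where $\nu$ is rotation invariant. For all $\lambda,\sigma,\dt$,
\[
\PP\big(|\widehat x_H-x^*|<\tfrac12\big)\le2^{-N}+\frac1D+NH\Big(\frac{8\bd}D\Big)^{\bd}.
\]
If the noise in~\eqref{cbo} is replaced by the isotropic noise $s\|X^i_h-p_h\|_2Z^i_h$, the same bound holds with $e^{-D/16}$ in place of $(8\bd/D)^{\bd}$.
\end{proposition}

\section{Proof details for the main results of Section~\ref{s:main}}\label{s:proofs}

For a weight $w$ and $u\in(0,1]$, let $S_u:=\{j:w_j\ge u\}$. We will use the identities
\begin{equation}\label{layer}
\int_0^11_{\{j\in S_u\}}\,du=w_j,\qquad\int_0^11_{\{j\in S_u,\ j'\notin S_u\}}\,du=(w_j-w_{j'})_+.
\end{equation}

\subsection{Proof details for Theorem~\ref{t:mf}}\label{s:mfproof}

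In this subsection we translate so that $x^*=0$.

\subsubsection{A localized quantitative Laplace principle}

\begin{proposition}\label{p:laplace}
Let Assumption~\ref{a:main} and \eqref{U} hold. Fix a block $\ell$, a weight $w$ for it, a coordinate $k\in\mathcal I_\ell$ and $t>0$. Let $r_j\in(0,1]$ satisfy $\sum_jw_j\omega_j(r_j)\le\psi_\ell(t)/5$. Suppose that $X\sim\varrho$ satisfies, almost surely,
\[
\PP(|X_j|\le r_j\mid X_{j'},\ j'\ne j)\ge q_j>0\quad\text{for all }j,\qquad
\E\big[|(X)_k|\mid X_j,\ j\ne\ell\big]\le M'.
\]
Then, for all $\alpha>0$,
\[
|(x_\alpha(\varrho))_k|\le t+M'e^{-\alpha\psi_\ell(t)/4}\prod_jq_j^{-w_j}.
\]
\end{proposition}

\begin{proof}
Write $\omega_j:=\omega_j(r_j)$ and $q_S:=\prod_{j\in S}q_j$. Let $\pi$ be the probability measure proportional to $e^{-\alpha F}\varrho$.

\emph{Step 1: the gain from resetting a set of blocks.}
Let $\bar F_S(x)$ be the maximum of $F(y)$ over all $y$ with $y_j=x_j$ for $j\notin S$ and $|y_j|\le r_j$ for $j\in S$. It depends only on the blocks of $x$ outside $S$. By \eqref{G}, \eqref{C}, \eqref{U} and $\psi_j(r_j)\le\omega_j$,
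\begin{align*}
F(x)&\ge F(x^{S^c})+\sum_{j\in S}\Psi_j(x)-\sum_{j\in S,\,j'\notin S}J_{jj'}\big(\Psi_j(x)+\Psi_{j'}(x)\big),\\
\bar F_S(x)&\le F(x^{S^c})+\sum_{j\in S}\omega_j+\sum_{j\in S,\,j'\notin S}J_{jj'}\big(\omega_j+\Psi_{j'}(x)\big).
\end{align*}
Hence $F-\bar F_S\ge G_S$, where
\[
G_S:=\sum_{j\in S}(\Psi_j-\omega_j)-\sum_{j\in S,\,j'\notin S}J_{jj'}(\Psi_j+2\Psi_{j'}+\omega_j).
\]

\emph{Step 2: an exponential moment.}
Conditioning on all blocks but one, successively for each block in $S$, gives
\[
\E e^{-\alpha F(X)}\ge\E\Big[e^{-\alpha\bar F_S(X)}\prod_{j\in S}1_{\{|X_j|\le r_j\}}\Big]\ge q_S\,\E e^{-\alpha\bar F_S(X)}.
\]
If $\ell\in S$, then Step~1 and the conditional moment bound give
\[
\E\big[|(X)_k|e^{\alpha G_S(X)-\alpha F(X)}\big]\le\E\big[|(X)_k|e^{-\alpha\bar F_S(X)}\big]\le M'\,\E e^{-\alpha\bar F_S(X)}.
\]
Dividing, we obtain
\begin{equation}\label{expmom}
\int|(x)_k|\,q_Se^{\alpha G_S(x)}\,d\pi(x)\le M'\qquad\text{whenever }\ell\in S.
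\end{equation}

\emph{Step 3: averaging over level sets.}
By \eqref{layer}, the symmetry of $J$ and \eqref{w},
\begin{align*}
\int_0^1G_{S_u}\,du&\ge\sum_jw_j(\Psi_j-\omega_j)-\sum_j(2\Psi_j+\omega_j)\sum_{j'}J_{jj'}|w_j-w_{j'}|\\
&\ge\frac12\sum_jw_j\Psi_j-\frac54\sum_jw_j\omega_j.
\end{align*}
If $|x_\ell|>t$, this is at least $\psi_\ell(t)/4$, because $w_\ell=1$. Also, $\int_0^1\log q_{S_u}\,du=\sum_jw_j\log q_j$. Jensen's inequality in $u$ therefore gives
\[
1_{\{|x_\ell|>t\}}\le e^{-\alpha\psi_\ell(t)/4}\prod_jq_j^{-w_j}\int_0^1q_{S_u}e^{\alpha G_{S_u}(x)}\,du.
\]
Multiply by $|(x)_k|$ and integrate against $\pi$. Every $S_u$ contains $\ell$, so \eqref{expmom} applies and yields the second term of the claim. The set $\{|x_\ell|\le t\}$ contributes at most $t$.
\end{proof}

\subsubsection{Mass near the minimizer}

The second part of the next proof is a discrete version of the test function argument of \cite{FKR,FKR2}.

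\begin{lemma}\label{l:mass}
Let $r\in(0,1]$, and let $|Y_0|\le r/2$ and $|e_h|\le1$ be deterministic real numbers. Define
\[
Y_{h+1}=Y_h+(sZ_h-\lambda\dt)(Y_h-e_h),
\]
with i.i.d.\ $Z_h\sim\mathcal N(0,1)$. Then $\PP(|Y_h|\le r)\ge b(r)$ for all $h\le H$. There is also a positive lower bound that depends only on $r,\lambda,\sigma$ and an upper bound for $T$.
\end{lemma}

\begin{proof}
With probability $b(r)$, we have $|sZ_h-\lambda\dt|\le r/(4H)$ for all $h<H$. On this event, by induction, every increment is at most $r/(2H)$ in modulus and $|Y_h|\le r$.

For the second claim, let $\phi(y):=(1-y^2/r^2)_+^3$, whose second derivative is Lipschitz. For $|y|<r$ and $|u|\le2$, put $t:=1-y^2/r^2$ and
\[
\mathcal L:=-\lambda u\phi'(y)+\tfrac12\sigma^2u^2\phi''(y).
\]
If $t\le1/2$, then $\phi''\ge9t/r^2$ and $(\phi')^2\le36t^4/r^2$. Minimizing over $u$ gives $\mathcal L\ge-2\lambda^2\sigma^{-2}\phi$. If $t>1/2$, then $\phi>1/8$ and $\mathcal L$ is bounded. In both cases $\mathcal L\ge-C\phi$ with $C=C(r,\lambda,\sigma)$. After enlarging $C$, Taylor's formula gives
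\[
\E[\phi(Y_{h+1})\mid Y_h]\ge(1-C\dt)\phi(Y_h)-C\dt^{3/2}.
\]
This also holds, trivially, when $|Y_h|\ge r$. For $\dt\le1/(2C)$ we conclude that
\[
\PP(|Y_h|\le r)\ge\E\phi(Y_h)\ge\tfrac{27}{64}e^{-2CT}-CT\sqrt{\dt}.
\]
This settles all $\dt$ below some $\dt_0>0$. For $\dt\in[\dt_0,1/\lambda]$, $H$ is bounded and $b(r)$ is bounded away from zero.
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:mf}}

We use induction on $h\le H$. Suppose that $|\bar p_j|\le\eps/2$ for all $j<h$. Since these points are deterministic, each block of $\bar X_h$ is a function of the initial value and the noise of that block alone.

Let $\mathcal F_\ell$ be generated by the initial values and the noise of all blocks other than $\ell$. Assumption~\ref{a:init}, Lemma~\ref{l:mass} and the independence of the noise coordinates give
\[
\PP\big(|\bar X_{h,\ell}|\le r_\ell\mid\mathcal F_\ell\big)\ge\mu_\ell(r_\ell/2)\,b(r_\ell)^{d_\ell}=q_\ell.
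\]
For $k\in\mathcal I_\ell$, put $v_j:=\max\{1,\E[(\bar X_j)_k^2\mid\mathcal F_\ell]\}$. Since $a\in[0,1)$, convexity gives, for $j<h$,
\[
v_{j+1}\le av_j+(1-a)+2s^2(v_j+1)\le(1+4s^2)v_j.
\]
Thus $\E[|(\bar X_h)_k|\mid\mathcal F_\ell]\le Me^{2\sigma^2T}$.

By the tower property, the law of $\bar X_h$ satisfies the hypotheses of Proposition~\ref{p:laplace} with $M'=Me^{2\sigma^2T}$. Taking $t=\eps/4$ and using \eqref{radii} and \eqref{alpha0}, we get $|\bar p_h|\le\eps/2$. This closes the induction.

Successive conditioning gives $\PP(|\bar X_{h,j}|\le r_j\text{ for all }j)\ge\prod_jq_j$. Together with~\eqref{U}, this proves the lower bound $z$. Finally, $\E\bar X_{h+1}=a\E\bar X_h+(1-a)\bar p_h$, so $|\E\bar X_H|\le a^HM+\eps/2\le3\eps/4$.\qed

\subsection{Proof details for Theorem~\ref{t:poly}}\label{s:polyproof}

\subsubsection{Sparse improvements}

\begin{lemma}\label{l:sparse}
Under Assumption~\ref{a:main}, for every $x$ there is a set $S$ of at most $\bn$ blocks with
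\[
F(x^{S^c})\le F(x)-\tfrac14\max_j\Psi_j(x).
\]
\end{lemma}

\begin{proof}
Let $\ell$ maximize $\Psi_j=\Psi_j(x)$, and let $w$ be a weight for $\ell$ as in Definition~\ref{d:n}. By \eqref{G} and~\eqref{C},
\[
F(x)-F(x^{S^c})\ge\widetilde G_S:=\sum_{j\in S}\Psi_j-\sum_{j\in S,\,j'\notin S}J_{jj'}(\Psi_j+\Psi_{j'}).
\]
By \eqref{layer} and \eqref{w}, we have $\int_0^1\widetilde G_{S_u}du\ge\frac34\sum_jw_j\Psi_j\ge\frac34\Psi_\ell$. For $u_0:=1/(2\bn)$,
\[
\int_0^{u_0}\widetilde G_{S_u}\,du\le\Psi_\ell\sum_j\min\{w_j,u_0\}\le\tfrac12\Psi_\ell.
\]
Hence $\widetilde G_{S_u}\ge\Psi_\ell/4$ for some $u\ge u_0$. Each $j\in S_u$ contributes $1$ to $\sum_j\min\{2\bn w_j,1\}$, so $\#S_u\le\bn$.
\end{proof}

\subsubsection{The noise produces all sparse moves}

The parameters of Theorem~\ref{t:poly} give $a=0$ and $s=P^{-4}$. Put $r:=1/P$, $h_0:=P^4$, and
\[
W^i_h:=\xi^i_{h-1}\odot\dots\odot\xi^i_0\odot X^i_0.
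\]
These vectors do not involve the consensus points and are i.i.d.\ in $i$. Below, asymptotic notation refers to $P\to\infty$ and is uniform in $1\le m\le D\le P$.

For $Z\sim\mathcal N(0,1)$, the variable $\log|Z|$ has mean $c_0\in(-1,0)$, variance $v^2=\pi^2/8$, a bounded density and a finite third absolute moment. Consider the standardized sum of $n$ independent copies. By the Berry--Esseen theorem and the local limit theorem \cite[Chapters~V and~VII]{Pet}, its distribution function and its density differ from the standard normal ones by at most $C/\sqrt n$, uniformly on $\R$.

Let $\varphi$ be the standard normal density. Define $y_0>0$ by $\varphi(y_0)=1/P$, and define $R$ by
\begin{equation}\label{R}
\log R:=h_0\log(1/s)-(h_0+1)c_0-y_0v\sqrt{h_0+1}.
\end{equation}

\begin{lemma}\label{l:cloud}
With probability $1-o(1/P)$ the following holds. For every integer $h\in[h_0,h_0+P]$ and every $u\in\R^D$ with $|u|\le2P$ and at most $m$ nonzero coordinates, some $i$ satisfies $|W^i_h-u|\le r/2$.
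\end{lemma}

\begin{proof}
Condition on particle $i$ being drawn from the Gaussian part of the initial law. The coordinates of $W^i_h$ are then independent copies of the symmetric variable $W=Rs^hZ_0\cdots Z_h$, with i.i.d.\ standard normal $Z_j$.

After standardizing $\log|W|$, the value $|W|=t$ corresponds to
\[
y=\frac{y_0v\sqrt{h_0+1}+\log t+(h-h_0)(\log(1/s)-c_0)}{v\sqrt{h+1}}.
\]
For $t\in[r/8,3P]$ we have $y=y_0+\mathcal O(P^{-1}\log P)$. Since $y_0\sim\sqrt{2\log P}$, this gives $\varphi(y)=(1+o(1))/P$. The errors in the two limit theorems are $\mathcal O(P^{-2})$. Consequently, for large $P$,
\[
\PP(|W|>r/4)\le\frac{1+o(1)}{y_0P}+\mathcal O(P^{-2})\le\frac1P,
\]
and the density of $\log|W|$ is at least $1/(4P^3)$ on $[\log(r/8),\log(3P)]$.

For $|t|\le2P$, the interval $[|t|+r/8,\,|t|+r/4]$ lies in $[r/8,3P]$. Its image under the logarithm has length at least $1/(24P^2)$. By the symmetry of $W$,
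\[
\PP(|W-t|\le r/4)\ge\frac1{192P^5}\ge P^{-6}.
\]
Removing the conditioning, each fixed $u$ as in the statement satisfies
\[
\PP(|W^i_h-u|\le r/4)\ge\tfrac12(1-1/P)^DP^{-6m}\ge\tfrac18P^{-6m}.
\]

Round the coordinates of $u$ toward zero to multiples of $r/4$. This moves $u$ by at most $r/4$ and leaves at most $(D(16P^2+1))^m\le P^{4m}$ possible vectors. Since $N=P^{7m}$, a union bound shows that the failure probability is at most $(P+1)P^{4m}e^{-P^m/8}=o(1/P)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{t:poly}}

(i) Besides the event of Lemma~\ref{l:cloud}, we use three events of probability $1-o(1/P)$.
\begin{enumerate}
\item[(a)] Some initial particle has $F\le F_0$. This fails with probability at most $(3/4)^N$.
\item[(b)] We have $|\xi^i_h|\le P^{-3}$ for all $i$ and all $h<H$. This fails with probability at most $2NDHe^{-P^2/2}\le4P^{7P+5}e^{-P^2/2}$.
\item[(c)] We have $\frac1N\sum_i|W^i_H|\le r/2$. Indeed, $R\le s^{-h_0}e^{h_0+1}$ gives $\E|W^i_H|\le Ds^{2h_0}(R+P)=o(P^{-2})$, and Markov's inequality applies.
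\end{enumerate}
If $P_0$ is large, all four events hold with probability at least $1-1/(2P)\ge1-\delta/2$. We work on their intersection.

A best particle does not move, so $F(p_h)$ is nonincreasing. By (a) and \eqref{coer}, $|p_h|\le R_0\le P$ for all $h$. The vectors $V^i_h:=X^i_h-W^i_h$ satisfy $V^i_0=0$ and
\[
V^i_{h+1}=p_h+\xi^i_h\odot(V^i_h-p_h).
\]
By (b) and induction, $|V^i_h|\le2P$. Therefore
\begin{equation}\label{track}
|X^i_h-p_{h-1}-W^i_h|\le3P^{-2}\le r/2\qquad\text{for }1\le h\le H.
\end{equation}

Let $h\in[h_0,h_0+P]$, write $x:=p_{h-1}$, and suppose that $F(x)\ge\psi(\eps/2)$. Then $|x-x^*|\ge\psi(\eps/2)/\Lambda_0$, so $\max_j\Psi_j(x)\ge8g$. Lemma~\ref{l:sparse} provides $y=x^{S^c}$ with $F(y)\le F(x)-2g$. Here $|y|\le R_0$, and $y-x$ has at most $m$ nonzero coordinates. By Lemma~\ref{l:cloud} and~\eqref{track}, some $X^i_h$ lies within distance $r$ of $y$. Hence
\[
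F(p_h)\le F(y)+\Lambda_0r\le F(p_{h-1})-g.
\]
Such a decrease can occur at most $F_0/g<P$ times. It follows that $F(p_{H-1})<\psi(\eps/2)$, and \eqref{G} gives $|p_{H-1}-x^*|<\eps/2$. Finally, (c) and~\eqref{track} give $|\widehat x_H-p_{H-1}|\le r\le\eps/2$.

(ii) We claim that in the run with $\alpha=\infty$, almost surely and at every step, any two particles either coincide, or differ in every coordinate and in their objective values. This holds initially by the assumptions. Suppose it holds at step $h$. The particles at $p_h$ stay there. Conditionally on the past, the others move to independent nondegenerate Gaussian positions. Since the level sets are null, the claim holds at step $h+1$.

Thus all best particles share one position at every step. Fix the initial data and the noise. By continuity of $\CE$ and induction on $h$, the consensus points and positions of the run with finite $\alpha$ converge to those of the run with $\alpha=\infty$. Part~(i) and Fatou's lemma give
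\[
\liminf_{\alpha\to\infty}\PP(|\widehat x_H-x^*|<\eps)\ge1-\delta/2,
\]
which proves the assertion.\qed

\subsection{Proofs for Section~\ref{s:sharp}}\label{s:sharpproof}

\begin{proof}[Proof of Proposition~\ref{p:graph}]
We have $\mathsf s_{t+t'}\le\mathsf s_t\mathsf s_{t'}$. By Fekete's lemma there is $\kappa>0$ with $\mathsf s_t\ge e^{4\kappa t}$ for all $t$. Fix $\beta\in(1/\cosh\kappa,1)$.

Given $t$, choose a graph and a root $o$ whose sphere of radius $t$ has $\mathsf s_t$ vertices. In a breadth-first tree from $o$, keep only the paths from $o$ to this sphere. Let $n_v$ count the descendants of $v$ on the sphere, including $v$ itself if it lies there. Put $B_{vv'}:=\sqrt{n_{v'}/n_v}$ if $v'$ is a child of $v$, and $B_{vv'}:=0$ otherwise. The rows of $B$ have disjoint supports and Euclidean norm at most $1$, so $B$ has operator norm at most $1$. Define
\[
\CE(x):=\|x\|_2^2-\beta\langle x,Bx\rangle.
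\]
The first two properties hold with $x^*=0$, $\eta=1-\beta$, and $J_{vv'}=\beta/(2\eta)$ on the edges of the tree.

The measure $e^{-\alpha\CE}\rho_0$ is Gaussian up to normalization. With $\beta':=2\alpha\beta/(1+2\alpha)$, its mean is
\[
x_\alpha(\rho_0)=\frac1{1+2\alpha}\Big(I-\frac{\beta'}2(B+B^\top)\Big)^{-1}\one.
\]
Choose $\alpha_*$ so that $\beta'\ge1/\cosh\kappa$ for $\alpha\ge\alpha_*$. By the Neumann series, the entries of the inverse are nonnegative and nondecreasing in $\beta'$. For a lower bound we may therefore set $\beta'=1/\cosh\kappa$.

For $0\le j\le t$, let $u_j$ have entries $\sqrt{n_v/\mathsf s_t}$ on level $j$ of the tree and zero elsewhere. Put $u_{-1}=u_{t+1}=0$. Then $(B+B^\top)u_j=u_{j-1}+u_{j+1}$, and substitution shows that
\[
\Big(I-\frac{B+B^\top}{2\cosh\kappa}\Big)^{-1}u_0=\sum_{j=0}^t\frac{2\cosh\kappa\,\sinh((t+1-j)\kappa)}{\sinh((t+2)\kappa)}\,u_j.
\]
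The coefficient of $u_t$ is at least $4\kappa e^{-(t+2)\kappa}$. Also $u_0=e_o$ and $\langle u_t,\one\rangle=\sqrt{\mathsf s_t}$. Since the matrix is symmetric,
\[
(x_\alpha(\rho_0))_o\ge\frac{4\kappa e^{-(t+2)\kappa}\sqrt{\mathsf s_t}}{1+2\alpha}\ge\frac{4\kappa e^{-2\kappa}\,\mathsf s_t^{1/4}}{1+2\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:N}]
Write $\|U\|_{L^n}:=(\E\|U\|_2^n)^{1/n}$. Bonami's two-point inequality \cite{Bon} states that
\[
\tfrac12\big(|u+v|^n+|u-v|^n\big)\le\big(u^2+(n-1)v^2\big)^{n/2}\qquad(u,v\in\R,\ n\ge2).
\]
It extends to Euclidean vectors, because for fixed lengths the left side is largest when $u$ and $v$ are collinear. If $V$ is conditionally symmetric given $U$, Minkowski's inequality then gives
\begin{equation}\label{smooth}
\|U+V\|_{L^n}^2\le\|U\|_{L^n}^2+(n-1)\|V\|_{L^n}^2.
\end{equation}
For a fixed vector $u$ and a standard Gaussian vector $Z$, both $Z\odot u$ and $\langle Z,u\rangle$ have $L^n$-norm at most $\sqrt n\|u\|_2$.

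The Gibbs weights decrease with $\|X^i_h\|_2$. Jensen's inequality and Chebyshev's sum inequality give $\|p_h\|_2^n\le\frac1N\sum_i\|X^i_h\|_2^n$. By exchangeability, $\|p_h\|_{L^n}\le y_h:=\|X^1_h\|_{L^n}$. Now \eqref{smooth} yields $y_{h+1}^2\le(1+4n^2s^2)y_h^2$, and $y_0^2\le9D$.

Consider the martingales
\[
\mathcal M^i_h:=\langle X^i_0-\one,\one\rangle+s\sum_{j<h}\langle Z^i_j,X^i_j-p_j\rangle.
\]
Applying \eqref{smooth} first to the $D$ initial coordinates and then to the increments, we get
\[
\|\mathcal M^i_H\|_{L^n}^2\le4nD+4n^2s^2\sum_{h<H}y_h^2\le9nDe^{4n^2\sigma^2T}.
\]
Let $\mathcal M^*:=\max_{i,\,h\le H}|\mathcal M^i_h|$ and
\[
U^i_h:=\mathcal M^i_h-(1-a)\sum_{j<h}a^{h-1-j}\mathcal M^i_j.
\]
Then $|U^i_h|\le2\mathcal M^*$ and $U^i_{h+1}=aU^i_h+\mathcal M^i_{h+1}-\mathcal M^i_h$. By induction, $\langle X^i_h-\one,\one\rangle=\gamma_h+U^i_h$. Here $\gamma_0=0$, and $\gamma_{h+1}-\gamma_h$ is $\lambda\dt$ times the Gibbs average of the $U^j_h$ over the particles $j$. Hence
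\[
|\langle\widehat x_H-\one,\one\rangle|\le2(1+\lambda T)\mathcal M^*.
\]
If $|\widehat x_H|\le1/2$, then $\mathcal M^*\ge D/(4(1+\lambda T))$. Doob's maximal inequality and a union bound over $i$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:iso}]
Take the first $\bd$ coordinates as one block, and let $t$ be the distance of this block from $(1,\dots,1)$ in the maximum norm. The block contributes at least $-\bd+2\bd t$ to $\CE$ if $t\le1/2$, and at least $0$ otherwise. So $x^*=(1,\dots,1,0,\dots,0)$, and Assumption~\ref{a:main} holds with $J=0$.

We have $\CE(0)=0$, and $\CE>0$ outside $\mathcal K\cup\{0\}$, where
\[
\mathcal K:=\{x:\|x\|_2^2\le2\bd,\ (x)_k\ge1/2\text{ for all }k\le\bd\}.
\]
Consider the auxiliary system in which every $p_h$ is replaced by $0$. With probability at least $1-2^{-N}$, some particle starts at $0$. On this event the true and the auxiliary system agree up to step $H$, unless one of the $NH$ auxiliary positions at steps $h<H$ lies in $\mathcal K$.

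The law of the auxiliary system is invariant under permutations of the coordinates. A point of $\mathcal K$ has at most $8\bd$ coordinates that are at least $1/2$. So each position lies in $\mathcal K$ with probability at most $(8\bd/D)^{\bd}$.

With isotropic noise, the law of each position is rotation invariant. On $\mathcal K$ we have $\langle x,x^*\rangle\ge\|x\|_2\|x^*\|_2/\sqrt8$. For a unit vector $e$, the spherical cap $\{\langle\cdot,e\rangle\ge t\}$ has normalized measure at most $e^{-Dt^2/2}$ \cite[Lemma~2.2]{Ball}. This gives the bound $e^{-D/16}$.

Finally, the ball $\{|x-x^*|<1/2\}$ has $\binom D\bd\ge D$ disjoint images under permutations of the coordinates. The auxiliary output therefore lies in it with probability at most $1/D$.
\end{proof}

\section{Conclusions}\label{s:concl}

Anisotropic CBO admits dimension-free choices of $\alpha$, $\dt$ and $H$ whenever the cluster size, the block size and the blockwise constants are bounded. This includes weakly coupled objectives and strongly coupled ones on chains and lattices. Dimension-free hyperparameters do not by themselves give a small swarm. A polynomial number of evaluations is nevertheless possible with weak anisotropic noise and a wide initialization.

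We have not obtained both properties in a single run. It remains open whether a polynomial cost can be reached on this class with a dimension-free $\alpha$ or with an initial law of polynomial width.

\end{document}
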